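\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,listings}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\rr}{\mathbb R}
\newcommand{\cc}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\SL}{\mathrm{SL}_2}
\newcommand{\area}{\operatorname{area}}

\begin{document}

\title{Lower bounds on the number of templates needed to bound\\
the leapfrog scheme of an anharmonic oscillator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adj\'e, Gaubert and Goubault showed that quadratic templates bound a
symplectic scheme for the harmonic oscillator, although this scheme has no
stability margin. We show that this does not extend to non-linear polynomial
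forces. We consider the leapfrog scheme with one degree of freedom and a
non-degenerate equilibrium, run in exact arithmetic from a box. No finite set
of polynomial templates, or more generally of analytic differentially
algebraic templates, gives an inductive invariant that bounds a variable. With
a damping $\delta\to0$, a conjunction of templates of fixed degree $k$ needs at
least $\delta^{-2/(k(k+3))+o(1)}$ of them. Both results hold whatever
relaxation is used. For a Duffing oscillator with a small cubic term and small
or zero damping, the loop is nevertheless bounded, and the exponent is sharp
for $k\le2$: the best abstract transformer needs $\Theta(\delta^{-1/2})$ linear
templates, or $\delta^{-1/5+o(1)}$ quadratic ones.
\end{abstract}

\section{Introduction}

We exhibit a loop of three assignments whose variables are bounded, but for
which no finite set of polynomial templates proves a bound. We also determine,
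up to an iterated logarithm, how many quadratic templates are needed once a
small damping is added. Templates are understood in the sense of Adj\'e,
Gaubert and Goubault~\cite{AGG}: one fixes a set $P$ of functions of the
program variables, and looks for an inductive invariant made of one upper
bound for each function.

Consider the oscillator $\ddot x+g(x)=0$. We integrate it by the leapfrog, or
St\"ormer--Verlet, scheme~\cite{HLW} with step $\tau$, and we multiply the
velocity by $1-\delta$ at each step. This gives the program of
Figure~\ref{running}.

\begin{figure}[ht]
\begin{lstlisting}[frame=single]
x = [0,1];
v = [0,1]; [1]
while [2] (true) {
  x = x+(tau/2)*v;
  v = (1-delta)*v-tau*g(x);
  x = x+(tau/2)*v; [3]
}
\end{lstlisting}
\caption{The leapfrog scheme with force $g$ and damping $\delta$}
\label{running}
\end{figure}

For $g(x)=x$, $\tau=0.1$ and $\delta=0$, this is the scheme of the benchmark
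\emph{Symplectic} in~\cite{AGG}.\footnote{The diagonal entries of its matrix
are printed there as $1-\tau/2$. The conservation law used there corresponds
to $1-\tau^2/2$.} It conserves $L=x^2+0.9975\,v^2$, and the template $L$ yields
the invariant $L\le1.9975$. One quadratic template also suffices for each
$0<\delta<1$. The cost of the analysis is thus independent of the stability
margin. The conclusion of~\cite{AGG} proposes to reach non-linear programs by
means of polynomial templates and sums of squares.

Our running example is the Duffing force $g(x)=x+\eps x^3$, with $\tau=0.1$ and
a small fixed $\eps>0$. For $\delta$ small or zero, all its executions satisfy
$L\le2$. We shall see that the cost of proving any bound with polynomial
templates of fixed degree grows as a power of $1/\delta$, and is infinite at
$\delta=0$.

\paragraph{Contributions of the paper}
Our lower bounds hold for every $\tau>0$ and every real polynomial $g$ of
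degree at least two with $g(0)=0$ and $g'(0)=1$. They concern inductive
invariants themselves (Section~\ref{setting}), so they do not depend on the
relaxation or on the fixpoint algorithm.

For $\delta=0$, Theorem~\ref{undamped} rules out every finite set of
real analytic, differentially algebraic templates, even when disjunctions are
allowed. This class contains all the analytic functions on the plane built from
polynomials, $\exp$, $\log$ and trigonometric functions. For $\delta>0$,
Theorem~\ref{damped} shows that a conjunction of templates of fixed degree $k$
must have
\[
\Omega\big(\delta^{-2/(k(k+3))}/\log^*(1/\delta)\big)
\]
members. For $\delta=2^{-n}$, this is exponential in the length of the program.
Both theorems come from one fact, established in Section~\ref{jets}: a curve
and its successive images under the loop body cannot all satisfy the same
algebraic differential equation, even after a small perturbation.

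In Section~\ref{upper}, we construct invariants for the running example, when
$\eps$ and $\delta$ are small enough. They use $O(\delta^{-1/2})$ linear
templates or $O(\delta^{-1/5})$ convex quadratic templates, so the exponent is
optimal for $k=1$ and $k=2$. For $k\ge3$ we obtain $O(\delta^{-1/(2k+1)})$, and
a gap remains.

\paragraph{Related work}
Linear templates are due to Sankaranarayanan, Sipma and Manna~\cite{SSM}. The
extension of~\cite{AGG} to sums of squares was carried out by Adj\'e, Garoche
and Magron~\cite{AGM}, and our lower bounds apply to it. The existence of
semilinear or polyhedral invariants is undecidable in
general~\cite{FLOOPW,Mon}; these results do not measure the size of invariants
for a given numerical scheme.

The closest lower bounds concern Lyapunov functions. Ahmadi, Krsti\'c and
Parrilo~\cite{AKP} gave a stable polynomial vector field with no global
polynomial Lyapunov function. In their example a logarithm repairs the failure,
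which is not the case here. Ahmadi and Jungers~\cite{AJ} showed that, for
switched linear systems, neither the degree nor the number of quadratic pieces
is bounded in terms of the dimension. Zhao, Zhao and Gan~\cite{ZZG} recently
obtained exponential lower bounds on the degree of a single Lyapunov function,
for specially built vector fields in dimension at least eight. We know of no
earlier sharp exponent for the number of quadratic templates needed by a
non-linear loop.

The undamped loop body is a H\'enon map. Such a map has no invariant algebraic
curve (Bedford and Smillie~\cite{BS}) and no invariant algebraic foliation
(Brunella~\cite{Bru}; see~\cite{CD} for holomorphic foliations). The polynomial
case of Theorem~\ref{undamped} follows quickly from the first fact. The general
case and the quantitative bounds need Proposition~\ref{dense}, whose point of
view is that of Malgrange's Galois groupoid, applied to symplectic maps by
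Casale and Roques~\cite{CR}. The boundedness of the running example is a
classical application of Moser's twist theorem~\cite{Mos,SM}. Placing the
constraints along a spiral, as we do in Section~\ref{upper}, goes back to the
invariant polygons of Dmitriev and Dynkin~\cite{DD}.

\section{Template invariants and H\'enon maps}
\label{setting}

We fix $\tau>0$ and a real polynomial $g$ of degree at least two, with $g(0)=0$
and $g'(0)=1$. The damping satisfies $0\le\delta<1$, and arithmetic is exact.
Constants denoted by $c$, $C$ or $O(\cdot)$ may depend on $g$, $\tau$ and the
degree $k$, but not on $\delta$ or on the templates.

\subsection{Inductive invariants}
Let $X_0$ be the initial box and $T_\delta$ the map computed by the loop body.
As in~\cite{AGG}, a set $P$ of functions on $\rr^2$ and a map
$b:P\to\rr\cup\{\pm\infty\}$ define the \emph{$P$-sub-level set}
$b^\star=\{z\mid p(z)\le b(p)\ \forall p\in P\}$.

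\begin{defi}[Useful invariants]
A set $K$ is an \emph{inductive invariant} if $X_0\subseteq K$ and
$T_\delta(K)\subseteq K$. It is \emph{useful} if $|x|$ or $|v|$ is bounded on
$K$. We denote by $m_k(\delta)$ the least cardinality of a set $P$ of
polynomials of degree at most $k$ for which some $P$-sub-level set is a useful
inductive invariant. We set $m_k(\delta)=\infty$ if no finite $P$ has this
property.
\end{defi}

\begin{remark}
The templates may depend on $\delta$, and need not be convex. A postfixpoint
of any sound abstraction of the semantic equations gives an inductive invariant
at control point 2. Lower bounds on $m_k$ therefore apply to every relaxation.
Conversely, an inductive $P$-sub-level set gives a postfixpoint of the best
abstraction $F^\sharp$ of~\cite{AGG}, the loop body being read as one parallel
assignment.
\end{remark}

\subsection{The loop body as a H\'enon map}
In the coordinates $z=(s,y)=(x-\tau v/2,\ x+\tau v/2)$, we have
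\[
T_\delta(s,y)=\big(y,\ f(y)-(1-\delta)s-\delta y\big),
\qquad f(y)=2y-\tau^2g(y).
\]
This is a polynomial automorphism with Jacobian $1-\delta$. We write $H=T_0$,
so that $H(s,y)=(y,f(y)-s)$ is an area-preserving H\'enon map. The words
\emph{graph} and \emph{vertical} always refer to the coordinates $(s,y)$.

\begin{lem}
\label{box}
There is a square $B=[-R,R]^2$, independent of $\delta$, such that $K\cap B$ is
an inductive invariant whenever $K$ is a useful inductive invariant.
\end{lem}

\begin{proof}
Choose $R$ so that $X_0\subseteq B$ and $|f(y)|\ge5|y|$ for $|y|\ge R$. When an
orbit leaves $B$, it reaches a point with $|y|\ge\max(R,|s|)$. The image
$(s',y')$ of such a point satisfies $|y'|\ge4|y|=4|s'|$. By induction, both
$|x|=|s+y|/2$ and $|v|=|y-s|/\tau$ tend to infinity along the orbit. This
cannot happen inside $K$.
\end{proof}

\section{Differential equations of template boundaries}
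\label{jets}

\subsection{Equations satisfied by level curves}

\begin{defi}
Let $W$ be a non-zero real polynomial in $D\ge2$ variables. A regular analytic
curve \emph{satisfies $W$} at one of its points if either its tangent there is
vertical, or it is locally a graph $y=\phi(s)$ and
$W(\phi',\dots,\phi^{(D)})=0$ at that point.
\end{defi}

\begin{example}[Curves of degree $k$]
\label{wronskian}
Let $D=k(k+3)/2$. Consider the $D+1$ functions
$t\mapsto t^a(\phi(s+t)-\phi(s))^b$ with $a+b\le k$. Their Wronskian at $t=0$
is a polynomial $W_k$ in $\phi'(s),\dots,\phi^{(D)}(s)$. If the graph of $\phi$
lies in an algebraic curve of degree at most $k$, these functions are linearly
dependent, so the graph satisfies $W_k$. The polynomial $W_k$ is not zero.
Indeed, for $\phi=\exp$, a unitriangular change of basis identifies it with the
Wronskian of the linearly independent analytic functions $s^ae^{bs}$. For
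$k=2$ we recover, up to a factor, Monge's equation of order five for conics.
\end{example}

\begin{defi}
A real analytic function on $\rr^2$ is \emph{differentially algebraic} if its
partial derivatives of all orders generate a field of finite transcendence
degree over $\rr$.
\end{defi}

\begin{lem}
\label{level}
Let $p$ be non-constant and differentially algebraic. If $p$ is constant on the
graph of an analytic function $\phi$ on an interval, then this graph satisfies
some $W$ at all its points.
\end{lem}

\begin{proof}
We may assume that $p=0$ on the graph. Since $p$ is analytic and not zero, some
partial derivative $h$ of $p$, possibly $p$ itself, vanishes identically on the
graph while $\nabla h$ does not. From $h_s+\phi'h_y=0$ we see that $h_y$ does
not vanish identically there, and that $\phi'=-h_s/h_y$. The restrictions to
the graph of the partial derivatives of $p$ generate a field of meromorphic
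functions of $s$, of finite transcendence degree. This field contains $\phi'$,
so it is stable under $d/ds$. Hence $\phi',\phi'',\dots$ are algebraically
dependent.
\end{proof}

\subsection{The jets of the iterates}
Fix $D\ge2$. Let $G$ be the group of $D$-jets at $0$ of maps
$u:(\cc^2,0)\to(\cc^2,0)$ whose Jacobian equals $1$ up to terms of degree at
least $D$. Let $\mathcal F_n$ be the finite-dimensional space of functions on
$G$ given by polynomials of degree at most $n$ in the Taylor coefficients of
$u$. The \emph{centred jet} of a map $S$ at $z$ is the $D$-jet of
$\zeta\mapsto S(z+\zeta)-S(z)$. We denote by $a_i(z)\in G$ the centred jet of
$H^i$ at $z$.

\begin{prop}[Density of the jets]
\label{dense}
For all $D\ge2$ and $n$, there are an integer $j$ and a finite set
$\Sigma\subset\cc^2$ with the following property. If $z\notin\Sigma$ and
$\Phi\in\mathcal F_n$ vanishes at $a_0(z),\dots,a_j(z)$, then $\Phi=0$.
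\end{prop}

We defer the proof to the appendix. To use this result with damping, we restore
the area. Let $S_i$ be $T_\delta^i$ followed by the linear map
$(s,y)\mapsto(s,(1-\delta)^{-i}y)$. Thus $S_i$ has Jacobian $1$, and $S_i=H^i$
when $\delta=0$.

\begin{prop}
\label{rigid}
For every non-zero $W$ in $D$ variables, there are an integer $j$ and a finite
set $\Sigma$ with the following property. For every compact set
$Z\subset\rr^2\setminus\Sigma$, there is $\eta>0$ such that, if
$\delta\le\eta$, no analytic germs $\phi_0,\dots,\phi_j$ at a point $s_0$ can
satisfy all of the following:
\begin{enumerate}
\item[(1)] the point $z=(s_0,\phi_0(s_0))$ belongs to $Z$;
\item[(2)] $|(\phi_i-\phi_0)^{(r)}(s_0)|\le\eta$ for $0\le i\le j$ and
$0\le r\le D$;
\item[(3)] for $0\le i\le j$, the image under $S_i$ of the graph of $\phi_i$
satisfies $W$ at $S_i(s_0,\phi_i(s_0))$.
\end{enumerate}
\end{prop}

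No bound is assumed on the derivatives of $\phi_0$. This matters, because the
boundary of an invariant may consist of very short and very curved arcs.

\begin{proof}
For a parametrised curve $t\mapsto(X(t),Y(t))$, each $d^rY/dX^r$ is a
polynomial in the derivatives of $X$ and $Y$, divided by a power of $X'$.
Substitute these expressions in $W$ and multiply by a large power of $X'$. We
get a polynomial $\widetilde W$ in the derivatives of orders $1,\dots,D$ of $X$
and $Y$ at $0$. For a regular curve, it vanishes exactly when the curve
satisfies $W$ at $t=0$. Let $n=\deg\widetilde W$, and take $j$ and $\Sigma$
from Proposition~\ref{dense}.

Suppose that (1)--(3) hold. Put $\xi(t)=(t,\phi_0(s_0+t)-\phi_0(s_0))$ and
\[
\Phi(u)=\widetilde W(u\circ\xi),\qquad u\in G .
\]
The derivatives of $u\circ\xi$ are linear in the coefficients of $u$, so
$\Phi\in\mathcal F_n$. The shears $(X,Y)\mapsto(X,Y+h(X))$ with $h(0)=0$ belong
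to $G$, and turn $\xi$ into a graph with any prescribed derivatives. Hence
$\Phi\ne0$.

The shear $\sigma_i(s,y)=(s,y+\phi_i(s)-\phi_0(s))$ preserves area, and maps
the graph of $\phi_0$ to that of $\phi_i$. Let $\tilde a_i\in G$ be the centred
jet of $S_i\circ\sigma_i$ at $z$. By (3), $\Phi(\tilde a_i)=0$ for all
$i\le j$.

The jet $\tilde a_i$ is a continuous function of $z$, of $\delta$ and of the
derivatives appearing in (2). It equals $a_i(z)$ when $\delta$ and these
derivatives vanish. Evaluation at $a_0(z),\dots,a_j(z)$ is an injective linear
map $\mathcal F_n\to\cc^{j+1}$. Injectivity is an open condition and $Z$ is
compact, so evaluation at $\tilde a_0,\dots,\tilde a_j$ is also injective if
$\eta$ is small enough. This gives $\Phi=0$, a contradiction.
\end{proof}

\section{Lower bounds on the number of templates}

\subsection{The scheme without damping}

\begin{thm}
\label{undamped}
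Let $\delta=0$. No useful inductive invariant is a finite Boolean combination
of sub-level sets of real analytic, differentially algebraic functions on
$\rr^2$. In particular, $m_k(0)=\infty$ for every $k$.
\end{thm}

\begin{proof}
Suppose that $K$ is such an invariant, and let $U$ be the interior of
$K\cap B$. It is non-empty, and $H(U)\subseteq U$ by Lemma~\ref{box}. These two
open sets have the same finite area, hence the same closure. The set
$E=\partial\overline U$ therefore satisfies $H(E)=E$.

The set $E$ is bounded and semianalytic. It is covered by finitely many level
sets of non-constant differentially algebraic functions, including the
coordinates for the sides of $B$. By analytic cell decomposition~\cite{DM}, it
is a finite union of points, vertical segments and graphs of analytic
functions, each contained in one of these level sets. There is at least one
graph $\gamma$, since the projection of $E$ contains an interval. Multiplying
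the polynomials given by Lemma~\ref{level}, we obtain a single $W$ satisfied by
all the graphs.

Take $j$ and $\Sigma$ from Proposition~\ref{rigid}. After shrinking $\gamma$,
each of $\gamma,H(\gamma),\dots,H^j(\gamma)$ lies in one cell, and so satisfies
$W$. Choose $z\in\gamma\setminus\Sigma$ and $Z=\{z\}$, and let all the $\phi_i$
be the function whose graph is $\gamma$. This contradicts
Proposition~\ref{rigid}.
\end{proof}

\subsection{The scheme with damping}
We first count boundary arcs. We say that a bounded open set has
\emph{$k$-complexity} at most $M$ if its boundary is a plane graph with at most
$M$ vertices and edges, each edge being contained in an algebraic curve of
degree at most $k$.

\begin{prop}
\label{arcs}
Let $D=k(k+3)/2$ and $\delta>0$. Let $U\subseteq B$ be an open set of
$k$-complexity at most $M$, which contains the interior of $X_0$ and satisfies
$T_\delta(U)\subseteq U$. Then $M\ge c\,\delta^{-1/D}$.
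\end{prop}

\begin{proof}
Apply Proposition~\ref{rigid} to the polynomial $W_k$ of
Example~\ref{wronskian}. Choose a compact interval $I$ of positive length, in
the projection of the interior of $X_0$ on the $s$-axis, such that
$Z=I\times[-R,R]$ avoids $\Sigma$. This fixes $j$ and $\eta$. We may assume that
$\delta\le\min(\eta,1/2)$.

The sets $U_i=T_\delta^{-i}(U)$ increase with $i$, and
\begin{equation}
\label{areas}
\area(U_j\setminus U_0)\le\big((1-\delta)^{-j}-1\big)\area(B)\le C\delta .
\end{equation}
For $i\le j$, the boundary of $U_i$ is a plane graph with at most $M$ vertices
and edges, whose edges lie in algebraic curves of bounded degree. Outside a
bounded number of abscissae, each of these curves is a disjoint union of
analytic graphs. Remove these abscissae from $I$, together with those of all
the vertices. This leaves $O(M)$ open intervals. Over each of them,
$\partial U_i$ is a disjoint union of analytic graphs, and $U_i$ is a union of
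bands between consecutive graphs.

Over such an interval, consider the highest band of $U_0$. It is connected, so
it lies in a single band of $U_i$. Let $\phi_i$ be the upper boundary of that
band, and put $\psi_i=\phi_i-\phi_0$. Then $0\le\psi_i\le\psi_j$. The region
between the graphs of $\phi_0$ and $\phi_j$ lies in $U_j\setminus U_0$, so
$\int_I\psi_j\le C\delta$ by~\eqref{areas}. For a suitable $c$, the intervals
of length at least $c/M$ cover half of $I$. One of them, say $J$, therefore
satisfies
\begin{equation}
\label{mean}
|J|\ge c/M,\qquad \int_J\psi_i\le C\delta\,|J|\quad(0\le i\le j).
\end{equation}

We now pass from~\eqref{mean} to derivatives. On $J$, the functions
$\psi_i^{(r)}$ with $i\le j$ and $r\le D+1$ are algebraic of bounded degree.
Each of them is thus identically zero or has a bounded number of zeros. So
there is a subinterval $J'$, of length at least $c|J|$, on which none of them
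changes sign. Let $s_0$ be its midpoint, and let $r\le D$. The function
$|\psi_i^{(r)}|$ is monotone on $J'$, so it is at least $|\psi_i^{(r)}(s_0)|$
on one half of $J'$. Put $\ell=|J'|/(2r+2)$. For $t$ in the first subinterval
of length $\ell$ of that half, the mean value theorem for finite differences
gives
\[
\Big|\sum_{a=0}^r(-1)^a\binom ra\psi_i(t+a\ell)\Big|
\ge\ell^r|\psi_i^{(r)}(s_0)| .
\]
Integrating in $t$ and using~\eqref{mean}, we get
\[
|\psi_i^{(r)}(s_0)|\le2^r\ell^{-r-1}\int_J\psi_i\le C\delta M^D .
\]

Finally, $T_\delta^i$ maps the graph of $\phi_i$ into an edge of $\partial U$.
Linear maps preserve degrees, so the image of this graph under $S_i$ satisfies
$W_k$. Conditions (1) and (3) of Proposition~\ref{rigid} hold. Condition (2)
must therefore fail, and $C\delta M^D>\eta$.
\end{proof}

To pass from arcs to templates, we use the following known bound. For fixed
$t$, a single face in an arrangement of $n$ Jordan arcs, any two of which meet
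in at most $t$ points, has $O(n\log^*n)$ vertices and edges. This combines the
theorem of Guibas, Sharir and Sifrony~\cite{GSS} with Szemer\'edi's bound on
Davenport--Schinzel sequences; see~\cite[Chapters 3 and 5]{SA}. Here $\log^*$
is the iterated logarithm, taken to be at least $1$.

\begin{thm}
\label{damped}
For every $k\ge1$, there is $c>0$ such that, for $0<\delta<1$,
\[
m_k(\delta)\ \ge\ c\,\frac{\delta^{-2/(k(k+3))}}{\log^*(1/\delta)} .
\]
For $k=1$, the denominator can be omitted.
\end{thm}

\begin{proof}
Take a useful inductive invariant defined by $m$ templates, and intersect it
with $B$. By Lemma~\ref{box}, we get an inductive invariant
$K=\{q_1\le0,\dots,q_n\le0\}$, with $n\le m+4$ and non-constant polynomials
$q_l$ of degree at most $k$. Its interior $K^\circ$ is mapped into itself by
$T_\delta$.

Dividing $q_l$ by a square factor does not change $K^\circ$, so we may assume
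that each $q_l$ is square-free. A zero of $q_l$ in $K^\circ$ is a local maximum
of $q_l$, hence one of the finitely many singular points of the curve $q_l=0$.
It is thus an isolated point of this real curve. Also, $\partial K^\circ$ lies
on the curves $q_l=0$. Consequently, once isolated points are discarded, every
connected component of $K^\circ$ is a face of the arrangement of these curves.
Inside $B$, their distinct irreducible components split into $O(m)$ Jordan
arcs, any two of which meet in $O(1)$ points. Each component of $K^\circ$
therefore has $k$-complexity $O(m\log^*m)$.

Let $V_i$ be the component of $K^\circ$ that contains $T_\delta^i(X_0^\circ)$.
Then $V_{i+1}$ is the component that contains $T_\delta(V_i)$. Fix an integer
$n_0>2\area(B)/\area(X_0)$. We may assume that $\delta\le1/(2n_0)$. The sets
$T_\delta^i(X_0^\circ)$ with $i\le n_0$ have area at least $\area(X_0)/2$ and
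lie in $B$, so two of them meet. Hence the sequence $(V_i)$ takes at most $n_0$
values. Proposition~\ref{arcs}, applied to $U=\bigcup_iV_i$, gives
$m\log^*m\ge c\,\delta^{-1/D}$. The claim follows, since either
$m\ge1/\delta$ or $\log^*m\le\log^*(1/\delta)$.

For $k=1$, the set $K^\circ$ is a convex polygon with at most $m+4$ sides, and
we apply Proposition~\ref{arcs} to it directly.
\end{proof}

\begin{remark}
Disjunctions do not remove the dependence on $\delta$. If a useful inductive
invariant is a Boolean combination of $m$ inequalities of degree at most $k$,
the interior of its intersection with $B$ has $k$-complexity $O(m^2)$. Hence
$m\ge c\,\delta^{-1/(k(k+3))}$.
\end{remark}

\section{Invariants for the running example}
\label{upper}

In this section $g(x)=x+\eps x^3$ and $\tau=0.1$. We use the complex coordinate
$w=x-\mathrm i\sqrt{0.9975}\,v$. Thus $|w|^2=L$, and $|w|^2\le1.9975$ on $X_0$.
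Let $\Delta$ be the disc $|w|^2\le2$.

\subsection{An invariant curve}
We use Moser's small twist theorem in its analytic form
(\cite{Mos} and \cite[\S\S32--34]{SM}). Fix $\lambda\ne0$ and $\kappa>0$, and
consider real analytic maps
\begin{equation}
\label{twist}
(\vartheta,\rho)\mapsto
\big(\vartheta+\alpha+\eps\lambda\rho+O(\eps^2),\ \rho+O(\eps^2)\big),
\end{equation}
the remainders being uniform on a fixed complex neighbourhood of an annulus
$\rho_-\le\rho\le\rho_+$. Assume that every closed curve going once around the
annulus meets its image. Let $\omega=\alpha+\eps\lambda\rho_0$, with
$\rho_0\in[\rho_-,\rho_+]$, satisfy $|n\omega-2\pi l|\ge\kappa\eps n^{-3/2}$ for
all integers $n\ge1$ and $l$. Then, for small $\eps$, there is an analytic
invariant curve $\theta\mapsto(\theta+o(1),\rho_0+o(1))$ on which the map is
$\theta\mapsto\theta+\omega$. The terms $o(1)$ tend to zero with $\eps$,
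uniformly on a fixed complex strip.

\begin{lem}
\label{kam}
For small $\eps>0$, there are $\rho_0\in[1.998,1.999]$, a number $\omega$ with
$\omega/2\pi$ badly approximable, and an analytic closed curve $\Gamma$, such
that $H(\Gamma(\theta))=\Gamma(\theta+\omega)$. As $\eps\to0$, the difference
$\Gamma(\theta)-\sqrt{\rho_0}\,e^{\mathrm i\theta}$ tends uniformly to zero, as
does each of its derivatives.
\end{lem}

\begin{proof}
For $\eps=0$, the map $H$ is the rotation $R_\alpha:w\mapsto
e^{\mathrm i\alpha}w$, where $\cos\alpha=1-\tau^2/2$. In general
$H=R_\alpha\circ\Psi$, with $\Psi(s,y)=(s+\eps\tau^2y^3,y)$. The map $\Psi$ is
the flow at time $\eps$ of a Hamiltonian $h$, which is a non-zero multiple of
$y^4$.

Write $w=\sqrt\rho\,e^{\mathrm i\vartheta}$. Then $h$ is $\rho^2$ times a
trigonometric polynomial with frequencies $0,\pm2,\pm4$. Its average $\bar h$
in $\vartheta$ is a non-zero multiple of $\rho^2$. Since
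$e^{4\mathrm i\alpha}\ne1$, there is a quartic form $h_1$ with
$h_1\circ R_\alpha-h_1=h-\bar h$. Conjugation by the flow of $h_1$ at time
$\eps$ replaces $h$ by $\bar h$, up to $O(\eps^2)$. This puts $H$ in the
form~\eqref{twist}. The intersection property holds because the map preserves
area on a disc and fixes its centre.

Let $n_0=\lceil2000\pi/(\eps|\lambda|)\rceil$. The admissible interval for
$\omega$ contains a number $2\pi(l_0+\sqrt2)/n_0$ with $l_0$ an integer. The
distance from $n\sqrt2$ to the integers is at least $1/(4n)$, so this number
satisfies $|n\omega-2\pi l|\ge\pi/(2n_0n)$. Thus $\omega/2\pi$ is badly
approximable, and Moser's theorem applies with $\kappa$ independent of $\eps$.
\end{proof}

For small $\eps$, the curve $\Gamma$ has positive curvature. It bounds a
compact convex set $K_0$, with $X_0\subset K_0^\circ$,
$K_0\subset\Delta^\circ$ and $H(K_0)=K_0$. So the undamped loop is bounded. The
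gauge of $K_0$ is even a convex template that proves it; by
Theorem~\ref{undamped}, no finite set of analytic differentially algebraic
templates can replace this one.

\subsection{Templates along the curve}

\begin{thm}
\label{construction}
For every $k\ge1$, there is $\eps_0>0$ with the following property. For each
$0<\eps\le\eps_0$ and all small enough $\delta>0$, the running example has an
inductive invariant contained in $\{L\le2\}$, which is a sub-level set of
\[
O(\delta^{-1/2})\ \text{ templates if }k=1,\qquad
O(\delta^{-1/(2k+1)})\ \text{ templates if }k\ge2,
\]
of degree at most $k$. For $k=2$, these templates are convex.
\end{thm}

\begin{proof}
\emph{Local coordinates.} Put $\mu=\frac12\det(\Gamma,\Gamma')>0$, and write
the points near $\Gamma$ as $w=\sqrt{1+r/\mu(\theta)}\,\Gamma(\theta)$. The area
element is $dr\,d\theta$, and $r>0$ outside $K_0$. Since $H$ preserves area and
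rotates $\Gamma$, the image $(\theta',r')$ of $(\theta,r)$ under $T_\delta$
satisfies $r'=r+\delta\nu(\theta)+O(r^2+\delta^2)$, for an analytic function
$\nu$. The map $T_\delta$ multiplies the area of $K_0$ by $1-\delta$, so the
mean of $\nu$ is a negative number $-\gamma$. As $\omega/2\pi$ is badly
approximable, Fourier series give an analytic function $\chi$ with
$\nu(\theta)=-\gamma+\chi(\theta+\omega)-\chi(\theta)$. With
$\tilde r=r-\delta\chi(\theta)$, we obtain
\begin{equation}
\label{drift}
\theta'=\theta+\omega+O(|r|+\delta),\qquad
\tilde r'=\tilde r-\gamma\delta+O(r^2+\delta^2).
\end{equation}

\emph{Linear templates.} For small $\delta$, the curve $\tilde r=0$ bounds a
convex set. By~\eqref{drift}, the image of this set lies inside the curve
$\tilde r=-\gamma\delta/2$. The polygon inscribed in $\tilde r=0$ at $q$ equally
spaced values of $\theta$ has its boundary in $-Cq^{-2}\le\tilde r\le0$. It is
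therefore an inductive invariant as soon as $Cq^{-2}\le\gamma\delta/2$.

\emph{The templates for $k\ge2$.} Fix $\theta_0$ and write
$t=\theta-\theta_0\in[-\pi,\pi]$. Let $\mathcal V$ be the space spanned by the
real and imaginary parts of $1,w,\dots,w^k$. It has dimension $2k+1$. On a
circle centred at $0$, its elements are the trigonometric polynomials of degree
at most $k$, so none of them except $0$ vanishes to order $2k+1$. By
Lemma~\ref{kam}, for small $\eps$ there is thus a unique
$Q\in|w|^2-\rho_0+\mathcal V$ that vanishes to order $2k+1$ along $\Gamma$ at
$\theta_0$. Moreover, $Q-(|w|^2-\rho_0)$ tends to $0$ with $\eps$, uniformly in
$\theta_0$. Taylor's formula gives $|Q(\Gamma(\theta))|\le o(1)\,|t|^{2k+1}$.

Let $\ell$ be the affine function with $\ell(\Gamma(\theta))=t^2+O(t^3)$. On a
circle it would equal $2-2\cos t$, so $\ell(\Gamma(\theta))\ge t^2/3$ for small
$\eps$. We set
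\[
p_{\theta_0}=\frac{Q}{\partial_rQ(\Gamma(\theta_0))}-A\,\ell^k .
\]
The denominator tends to $2$. Fix $A>0$, depending only on $k$, so small that
$p_{\theta_0}$ is convex on $\Delta$ for all small $\eps$. Then, for small
$\eps$, we have near $\Gamma$, uniformly in $\theta_0$,
\begin{align}
p_{\theta_0}&=r-At^{2k}+O\big(|t|^{2k+1}+|rt|+r^2\big),\label{local}\\
p_{\theta_0}&\le C|r|-c\,t^{2k}.\label{global}
\end{align}
From now on $\eps$ is fixed.

\emph{The invariant.} Let $q=\lceil\Lambda\delta^{-1/(2k+1)}\rceil$, where the
constant $\Lambda$ will be chosen last, and let $\theta_i=i\omega$. Since
$\omega/2\pi$ is badly approximable, there is $C_0$ such that every angle is
within $C_0/q$ of some $\theta_i$ with $q/2\le i\le q$. Put $\beta=2AC_0^{2k}$
and
\[
b_i=\delta\chi(\theta_i)+\beta\,(2q-i)\,q^{-2k-1},\qquad
K=\Delta\cap\bigcap_{i=0}^q\{p_{\theta_i}\le b_i\}.
\]
This uses $q+2$ templates. Given $\Lambda$, we take $\delta$ so small that
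$\delta\le q^{-2k}$ and $\delta|\chi|\le\beta q^{-2k}$. Then
$0\le b_i\le3\beta q^{-2k}$, and none of the constants below depends on
$\Lambda$.

The set $K$ is compact and convex. By~\eqref{global} it contains $\Gamma$,
hence $K_0$ and $X_0$. It does not meet the curve $r=4\beta q^{-2k}$, as we see
by applying~\eqref{local} with $\theta_i$ within $C_0/q$ of $\theta$. So
$0\le r\le4\beta q^{-2k}$ on $\partial K$. At any point with $r=O(q^{-2k})$ and
$\theta-\theta_i=O(1/q)$, formula~\eqref{local} gives
\begin{equation}
\label{slack}
p_{\theta_i}-b_i=\tilde r-A(\theta-\theta_i)^{2k}
-\beta\,(2q-i)\,q^{-2k-1}+O(q^{-2k-1}).
\end{equation}

\emph{Inductiveness.} Let $z\in\partial K$ and $z'=T_\delta(z)$. Then
$r'=O(q^{-2k})$, so $z'\in\Delta$. Suppose that $p_{\theta_i}(z')>b_i$ for some
$i$. Since $b_i\ge0$, inequality~\eqref{global} gives
$\theta'-\theta_i=O(1/q)$. We claim that
\begin{equation}
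\label{gain}
p_{\theta_i}(z')-b_i\le-\gamma\delta+O(q^{-2k-1}).
\end{equation}
If $i\ge1$, then $\theta'-\theta_i=\theta-\theta_{i-1}+O(q^{-2k})$. By
\eqref{drift} and~\eqref{slack},
\[
p_{\theta_i}(z')-b_i
=p_{\theta_{i-1}}(z)-b_{i-1}-\gamma\delta+O(q^{-2k-1}),
\]
which gives~\eqref{gain} because $z\in K$. If $i=0$, choose $l$ with
$q/2\le l\le q$ and $\theta_l$ within $C_0/q$ of $\theta$. From
$p_{\theta_l}(z)\le b_l$ and~\eqref{slack}, we get
\[
\tilde r\le\big(AC_0^{2k}+\tfrac32\beta\big)q^{-2k}+O(q^{-2k-1})
=2\beta q^{-2k}+O(q^{-2k-1}).
\]
Now~\eqref{drift} and~\eqref{slack} at $z'$ give~\eqref{gain} again.

Since $q^{-2k-1}\le\Lambda^{-2k-1}\delta$, the right-hand side of~\eqref{gain}
is negative when $\Lambda$ is large. This contradiction shows that
$T_\delta(\partial K)\subseteq K$. The compact set $T_\delta(K)$ lies in the
convex hull of its boundary $T_\delta(\partial K)$, so
$T_\delta(K)\subseteq K$.
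\end{proof}

Figure~\ref{summary} collects Theorems~\ref{undamped}, \ref{damped}
and~\ref{construction}. It should be compared with the case $\eps=0$, where one
quadratic template suffices for each $\delta$.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Templates & Necessary, $\delta>0$ & Sufficient, $\delta>0$ & $\delta=0$\\
\hline
Linear & $\delta^{-1/2}$ & $\delta^{-1/2}$ & $\infty$\\
\hline
Quadratic & $\delta^{-1/5}/\log^*(1/\delta)$ & $\delta^{-1/5}$ & $\infty$\\
\hline
Degree $k\ge3$ & $\delta^{-2/(k(k+3))}/\log^*(1/\delta)$ &
$\delta^{-1/(2k+1)}$ & $\infty$\\
\hline
\end{tabular}
\caption{Number of templates for the running example, for
$0<\eps\le\eps_0(k)$ and small $\delta$, up to factors depending on $\eps$ and
$k$}
\label{summary}
\end{figure}

\section{Conclusion and future work}

For the leapfrog scheme with a polynomial force and a non-degenerate
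equilibrium, the ability of polynomial templates to work without a stability
margin is limited to the harmonic case. Tighter relaxations do not help,
because the required invariants are absent from the domain. On the damped
running example, moving from linear to quadratic templates lowers the exponent
from $1/2$ to $1/5$, and no choice of quadratic templates does better.

Several questions remain. We do not know the exponent for $k\ge3$, nor whether
the iterated logarithm can be removed for $k=2$. Our constants are not
explicit. In particular, Theorem~\ref{damped} shows that the degree of a single
polynomial template must tend to infinity as $\delta\to0$, but gives no rate.
Finally, the upper bounds concern the best abstraction $F^\sharp$, and we have
not estimated the order of the sums of squares needed to certify them.

\appendix
\section{Appendix}

We work over $\cc$, and use three properties of the H\'enon map $H$.
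\begin{itemize}
\item[(H1)] No algebraic curve of $\cc^2$ is mapped into itself by
$H$~\cite{BS}. Hence a proper Zariski closed set mapped into itself is finite,
and an $H$-invariant rational function is constant.
\item[(H2)] No rational line field on $\cc^2$, that is, no algebraic foliation,
is invariant under $H$~\cite{Bru}.
\item[(H3)] The trace of $dH$ is not the same at all the fixed points of $H$.
\end{itemize}
To check (H3), note that the fixed points are the points $(t,t)$ with $g(t)=0$,
and that the trace there is $2-\tau^2g'(t)$. If $g'(t)=g'(0)=1$ at every root,
then the roots are simple and the residues of $1/g$ add up to $\deg g$. But
their sum is zero, since $\deg g\ge2$.

We also need the structure of $G$. Taking the linear part maps $G$ onto
$\SL=\SL(\cc)$, with a unipotent kernel $N$. In particular, $G$ is connected.
The Lie algebra of $N$ consists of the Hamiltonian vector fields of the
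elements of $\mathcal S^3\oplus\dots\oplus\mathcal S^{D+1}$, where
$\mathcal S^i$ is the space of binary forms of degree $i$. Each $\mathcal S^i$
is an irreducible $\SL$-module. The Poisson brackets of $\mathcal S^3$ with
$\mathcal S^i$ span a non-zero submodule of $\mathcal S^{i+1}$, hence all of it.
Thus $N/[N,N]=\mathcal S^3$, and $G/[N,N]=\mathcal S^3\rtimes\SL$ is the group
of $2$-jets.

\begin{lem}
\label{reduction}
Let $G_0$ be a closed subgroup of $G$, and let $O\subseteq\cc^2$ be an
$H$-invariant set with finite complement. If a morphism $\pi:O\to G/G_0$
satisfies $\pi(H(z))=a_1(z)\pi(z)$, then $G_0=G$.
\end{lem}

\begin{proof}
Suppose that $G_0\ne G$. We may replace $G_0$ by a conjugate, or by a larger
proper closed subgroup. When $G/G_0$ is affine, $\pi$ extends to $\cc^2$,
because regular functions extend across finite sets.

Assume first that the image of $G_0$ in $\SL$ is proper. We may then take $G_0$
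to be the preimage of a Borel subgroup, of a finite subgroup, or of the
normaliser of a maximal torus, since every proper closed subgroup of $\SL$ lies
in one of these.

For a Borel subgroup, $\pi$ is an invariant rational line field. This
contradicts (H2).

For a finite subgroup $F$, the quotient $\SL/F$ is affine. Since $\cc^2$ is
simply connected, $\pi$ lifts to a continuous map $\tilde\pi:\cc^2\to\SL$. The
matrix $\tilde\pi(H(z))^{-1}\,dH(z)\,\tilde\pi(z)$ lies in $F$, so it is
constant. This contradicts (H3).

For the normaliser of a torus, the quotient is the affine variety of unordered
pairs of distinct lines. An unramified double cover of $\cc^2$ is trivial, so
$\pi$ splits into two algebraic line fields. If $H$ preserves each of them,
this contradicts (H2). If it exchanges them, then $dH$ has trace zero at every
fixed point, which contradicts (H3).

Assume now that $G_0$ maps onto $\SL$. Its image in $\mathcal S^3\rtimes\SL$
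meets $\mathcal S^3$ in a submodule. If this submodule were $\mathcal S^3$, then
$G_0\cap N$ would map onto $N/[N,N]$. Since $N$ is nilpotent, we would get
$G_0\supseteq N$ and $G_0=G$. So the submodule is zero. The image of $G_0$ is
then a Levi subgroup, and is conjugate to $\SL$. We may thus take $G_0$ to be
the group of jets without quadratic terms.

Then $G/G_0$ is an affine space. The class $\pi(z)$ is represented, up to cubic
terms, by $\zeta\mapsto\zeta-\frac12C_z(\zeta,\zeta)$. Here $C_z$ is a symmetric
bilinear map, polynomial in $z$, and each $C_z(\zeta,\cdot)$ has trace zero.
The relation satisfied by $\pi$ reads
\[
d^2H(\zeta,\zeta)+C_{H(z)}(dH\,\zeta,dH\,\zeta)=dH\,C_z(\zeta,\zeta).
\]
It says that $H$ preserves the connection $\nabla$ with Christoffel symbols
$C_z$. The curvature $\mathcal R=[\nabla_{\partial_s},\nabla_{\partial_y}]$ is
a polynomial field of matrices of trace zero. As $\det dH=1$, it satisfies
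$\mathcal R(H(z))\,dH(z)=dH(z)\,\mathcal R(z)$. By (H1), $\det\mathcal R$ is a
constant $-\mu^2$. If $\mathcal R$ is not identically zero, then
$\ker(\mathcal R-\mu)$ is an invariant rational line field, contradicting (H2).
So $\nabla$ is flat, and has a parallel frame on all of $\cc^2$. In this frame
$dH$ is constant, contradicting (H3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{dense}]
The group $G$ acts on $\mathcal F_n$ by $(u\Phi)(u')=\Phi(u'\circ u)$, because
$u'\circ u$ is linear in the coefficients of $u'$. Let
\[
I_z=\{\Phi\in\mathcal F_n\mid\Phi(a_i(z))=0\ \ \forall i\ge0\}.
\]
From $a_{i+1}(z)=a_i(H(z))\circ a_1(z)$, we get $a_1(z)I_z\subseteq I_{H(z)}$.

The linear forms $\Phi\mapsto\Phi(a_i(z))$ are polynomial in $z$. They generate
a submodule of the Noetherian module $\cc[s,y]\otimes\mathcal F_n^*$. So there
is $j$ such that, for every $z$, the conditions with $i\le j$ already define
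$I_z$. Let $d$ be the least dimension of $I_z$, and let $\Sigma$ be the set
where $\dim I_z>d$. This is a proper Zariski closed set, mapped into itself by
$H$. By (H1) it is finite, and so $H(\Sigma)=\Sigma$. It remains to show that
$d=0$.

On $\cc^2\setminus\Sigma$, the map $\pi:z\mapsto I_z$ is a morphism to a
Grassmannian, and $\pi(H(z))=a_1(z)\pi(z)$. Let $Y$ be the Zariski closure of
$G\,\pi(\cc^2\setminus\Sigma)$, which is an irreducible $G$-variety. By
Rosenlicht's theorem~\cite{Ros}, $Y$ has a dense open $G$-stable subset $Y_0$
whose orbits are separated by the invariant regular functions on $Y_0$. The set
$O=\pi^{-1}(Y_0)$ is non-empty, Zariski open and $H$-invariant, so its
complement is finite by (H1). The invariant functions on $Y_0$ pull back to
$H$-invariant rational functions, which are constant by (H1). Hence $\pi(O)$
lies in a single orbit $G/G_0$.

By Lemma~\ref{reduction}, $G_0=G$. In other words, $I_z$ is $G$-stable for
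$z\in O$. Its elements vanish at the identity $a_0(z)$. For $\Phi\in I_z$ and
$u\in G$, we thus have $\Phi(u)=(u\Phi)(a_0(z))=0$. Therefore $I_z=0$ and
$d=0$.
\end{proof}

\end{document}
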